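# A Short Proof of the Stabilizability of District Heating Grids with Heat Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model predictive control (MPC) with terminal ingredients is commonly designed from a stabilizable linearization. Rose, Gernandt, Machado and Schiffer established this property for an Euler-discretized model of district heating grids (DHGs), under a rank condition on the topology and for a sufficiently small step size. We give a shorter proof in the same setting: a connected grid, positive masses and heat loss coefficients, and non-negative steady state flows. A feedback of the stored masses alone makes the closed-loop matrix block triangular. One diagonal block is zero, and the other has absolute row sums less than one. The argument yields an explicit bound on the step size. We also show that the rank condition follows from connectedness, and we illustrate the construction on two small grids.

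## I. Introduction

A DHG carries heat from producers to consumers by circulating water through pipes, heat exchangers and thermal energy storages (TESs). MPC suits such systems because it handles operating limits directly. Its stability can be secured by a terminal cost and a terminal region, which are usually built from a stabilizing feedback for the linearized system [2]–[4].

Rose, Gernandt, Machado and Schiffer [1] prove that such a feedback exists. This is their main result, the proposition in [1, Sec. III], and we know of no other proof of it. Their feedback combines a mass term with a temperature term, chosen so that the cross terms cancel in a quadratic Lyapunov calculation. The proof then uses a dissipation inequality for the heat transport matrix [5, Lemma 2]. It also applies a matrix perturbation lemma twice, first for a small gain and then for a small step size.

Several earlier ideas are close to the argument given here. The mass term of our feedback, built from a right inverse of the storage input matrix, is that of [1] with a particular gain. In [6], for a lossless grid with a TES at every producer, the storage volumes are regulated without reference to the temperatures, and the supply temperatures are then bounded by following the coldest component. Diagonal dominance is applied to symmetrized DHG transport matrices in [7], [8], and it is a classical stability tool for compartmental systems [9]. The maximum norm estimate for an explicit upwind step is also classical, and leads to a step size restriction of Courant–Friedrichs–Lewy type [10].

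This paper makes three contributions. First, we observe that the temperature term in [1] can be dropped. The closed loop is then triangular, and stability follows from a row sum, without a Lyapunov function, a dissipation inequality or a perturbation argument. Second, the same row sum gives an explicit range of step sizes. Third, we prove the rank condition assumed in [1] for every connected grid. This last step is a strengthening and is not needed to recover the original result.

Section II recalls the model. Section III states the control problem and gives the proof. Section IV contains two examples, and Section V concludes.

### Notation

Vector inequalities are understood entrywise. We write $I$ for an identity matrix, $\operatorname{diag}(x)$ for the diagonal matrix with diagonal $x$, and $\|x\|_Q^2=x^\top Qx$. For a matrix $X$, the entrywise absolute value is $|X|$, and $\|X\|_\infty=\max_i\sum_j|X_{ij}|$. This norm is induced by the maximum norm, so it bounds the modulus of every eigenvalue of a square matrix. A bar marks a steady state value, and $\tilde x=x-\bar x$ denotes the deviation of a vector from it.

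## II. Thermo-hydraulic model

We use the model of [1], which builds on [5]. The grid is a directed graph $\mathcal G=(\mathcal V,\mathcal E)$ without self-loops. Its edges are pipes and heat exchangers. Its vertices are the pipe intersections together with two vertices for each TES $s$, a hot layer $h_s$ and a cold layer $c_s$. In the incidence matrix $B$, the column of an edge has the entry $1$ at its head and $-1$ at its tail. The rows belonging to the hot layers form the matrix $B_{\mathrm h}$.

Each component $i\in\mathcal V\cup\mathcal E$ has a mass $m_i$, a temperature $T_i$ and a heat loss coefficient $\kappa_i$. The following properties belong to the model in [1].

**Assumption 2.1.** The graph $\mathcal G$ is connected when orientations are ignored. All masses $m_i$ and all coefficients $\kappa_i$ are positive.

### Balance of mass

Merging $h_s$ with $c_s$ for every $s$, while keeping all edges, gives the reduced graph $G$. It may have loops and parallel edges. A *circulation* of $G$ is a vector of signed edge flows whose net inflow is zero at every vertex of $G$.

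Fix a spanning tree of $G$ and call the other edges *chords*. Each chord closes one cycle with the tree. The unit flow around this cycle, in the direction of the chord, is a row of the fundamental cycle matrix $F$. Thus, for any vector $q_{\mathrm c}$ of chord flows, $q_{\mathrm e}=F^\top q_{\mathrm c}$ is a circulation that equals $q_{\mathrm c}$ on the chords.

Only the masses of the TES layers vary. If $m_{\mathrm{tes}}$ collects the constant total TES masses and $m_{\mathrm h}$ the hot layer masses, then the cold layers have masses $m_{\mathrm{tes}}-m_{\mathrm h}$, and

$$\dot m_{\mathrm h}=B_{\mathrm h}F^\top q_{\mathrm c}. \tag{1}$$

### Balance of energy

Collect the $T_i$ and $\kappa_i$ in vectors $T$ and $\kappa$, with vertices listed first. Let $M(m_{\mathrm h})$ be the diagonal matrix of the $m_i$. Then

$$M(m_{\mathrm h})\dot T=\big(\tilde A(q_{\mathrm c})-\operatorname{diag}(\kappa)\big)T+p,\qquad p=\kappa T_{\mathrm a}+\begin{bmatrix}0\\ P_{\mathrm{pr}}-P_{\mathrm d}\end{bmatrix}. \tag{2}$$

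Here $T_{\mathrm a}$ is the ambient temperature. The vectors $P_{\mathrm{pr}}$ and $P_{\mathrm d}$ are the heat flows of producers and consumers, extended by zero to all edges. With $B_\pm=\frac12(|B|\pm B)$, the transport matrix is

$$\tilde A(q_{\mathrm c})=\begin{bmatrix}-\operatorname{diag}(B_+q_{\mathrm e})&B_+\operatorname{diag}(q_{\mathrm e})\\ \operatorname{diag}(q_{\mathrm e})B_-^\top&-\operatorname{diag}(q_{\mathrm e})\end{bmatrix}. \tag{3}$$

Let $r_i$ be the mass flow entering component $i$. That is, $r_i=(B_+q_{\mathrm e})_i$ for a vertex and $r_i=(q_{\mathrm e})_i$ for an edge. Off the diagonal, a vertex row of (3) lists the flows of the incoming edges, and an edge row contains the flow of that edge once, at its tail. Hence, for $q_{\mathrm e}\ge0$,

$$\tilde A_{ii}=-r_i,\qquad \sum_{j\ne i}|\tilde A_{ij}|=r_i. \tag{4}$$

### State space model

The state is $x=(m_{\mathrm h},T)$, the input is $u=(q_{\mathrm c},P_{\mathrm{pr}})$, and the disturbance is $d=(P_{\mathrm d},T_{\mathrm a})$. The model is defined on the open set $\mathcal D=\{x:0<m_{\mathrm h}<m_{\mathrm{tes}}\}$. An explicit Euler step of size $\Delta t>0$ gives the system $x^+=f_\delta(x,u,d)$, where

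$$m_{\mathrm h}^+=m_{\mathrm h}+\Delta t\,B_{\mathrm h}F^\top q_{\mathrm c}, \tag{5a}$$

$$T^+=T+\Delta t\,M(m_{\mathrm h})^{-1}\Big[\big(\tilde A(q_{\mathrm c})-\operatorname{diag}(\kappa)\big)T+p\Big]. \tag{5b}$$

A *steady state* is a triple $(\bar x,\bar u,\bar d)$ with $\bar x\in\mathcal D$, $f_\delta(\bar x,\bar u,\bar d)=\bar x$ and $\bar q_{\mathrm e}\ge0$. The last requirement is the convention of [1] that edges point in the direction of flow. The steady states do not depend on $\Delta t$.

## III. Model predictive controller

Fix a steady state, a box $\mathbb X\subset\mathcal D$ of admissible states and a polytope $\mathbb U$ of admissible inputs. Fix also a horizon $N$, positive definite weights $Q,R,P$, and a level $\alpha>0$.

**Problem 3.1.** Given the current state $x(0)\in\mathbb X$, minimize

$$\sum_{k=0}^{N-1}\big(\|\tilde x(k)\|_Q^2+\|\tilde u(k)\|_R^2\big)+\|\tilde x(N)\|_P^2$$

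subject to (5) with $d=\bar d$, to $(x(k),u(k))\in\mathbb X\times\mathbb U$ for $k<N$, and to $\|\tilde x(N)\|_P^2\le\alpha$.

The controller applies the first optimal input and solves the problem again at the next state.

### Asymptotic stabilization of set points

Let $A_\delta=\partial f_\delta/\partial x$ and $B_\delta=\partial f_\delta/\partial u$, both evaluated at the steady state.

**Definition 3.2.** The pair $(A_\delta,B_\delta)$ is *stabilizable* if, for some matrix $K$, every eigenvalue of $A_K=A_\delta+B_\delta K$ has modulus less than one.

The requirements considered in [1] are as follows.

**Condition 3.3.**

- (i) The map $f_\delta$ is of class $C^1$.
- (ii) The state $\bar x$ is a fixed point for $(\bar u,\bar d)$.
- (iii) The initial state and the inputs determine the solution uniquely.
- (iv) The set $\mathbb U$ is a compact neighborhood of $\bar u$.
- (v) The exact state is available to the controller.
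- (vi) Problem 3.1 is solvable at the initial state.
- (vii) The pair $(A_\delta,B_\delta)$ is stabilizable.

Items (i)–(iii) hold on $\mathcal D$: the recursion (5) is explicit and rational, its denominators are the positive masses, and (ii) is part of the definition of a steady state. Items (iv)–(vi) concern the set-up of the controller and are taken as given, as in [1]. The statement to be proved is (vii).

The result in [1] assumes that $\ker FB_{\mathrm h}^\top=\{0\}$, or equivalently that $B_{\mathrm h}F^\top$ has a right inverse. The next lemma shows that this is automatic. A reader who wants only the original statement can skip it.

**Lemma 3.4.** *If $\mathcal G$ is connected, there is a matrix $W$ with $B_{\mathrm h}F^\top W=I$.*

*Proof.* For each TES $s$, choose an undirected path in $\mathcal G$ from $c_s$ to $h_s$. Let $z_s$ be the unit flow along it, with entries $1$ on edges traversed forwards, $-1$ on edges traversed backwards, and $0$ elsewhere. The net inflow $Bz_s$ is $1$ at $h_s$, $-1$ at $c_s$, and $0$ at all other vertices. Since $h_s$ and $c_s$ are merged in $G$, the flow $z_s$ is a circulation of $G$.

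Let $w_s$ be the restriction of $z_s$ to the chords. The circulation $z_s-F^\top w_s$ is supported on the spanning tree, so it vanishes, as one sees by removing leaves one at a time. Therefore $B_{\mathrm h}F^\top w_s=B_{\mathrm h}z_s$ is the $s$-th unit vector. Take the $w_s$ as the columns of $W$. ∎

**Proposition 3.5.** *Let Assumption 2.1 hold, let $(\bar x,\bar u,\bar d)$ be a steady state, and let*

$$0<\Delta t<\Delta t^\ast:=\min_{i\in\mathcal V\cup\mathcal E}\frac{2\bar m_i}{2\bar r_i+\kappa_i}. \tag{6}$$

*Then $(A_\delta,B_\delta)$ is stabilizable. In particular, Condition 3.3 holds on $\mathcal D$ whenever the set-up satisfies (iv)–(vi).*

*Proof.* With $B_{\mathrm h}F^\top W=I$, define the feedback $\tilde u=K\tilde x$ by

$$\tilde q_{\mathrm c}=-\frac1{\Delta t}W\tilde m_{\mathrm h},\qquad \tilde P_{\mathrm{pr}}=0. \tag{7}$$

Then (5a) gives $\tilde m_{\mathrm h}^+=0$. The feedback does not involve $T$, and (5b) is affine in $T$. Consequently,

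$$A_K=\begin{bmatrix}0&0\\ \ast&\Theta\end{bmatrix},\qquad \Theta=I+\Delta t\,M(\bar m_{\mathrm h})^{-1}\big(\tilde A(\bar q_{\mathrm c})-\operatorname{diag}(\kappa)\big).$$

Whatever the block $\ast$ is, every nonzero eigenvalue of $A_K$ is an eigenvalue of $\Theta$.

Put $a_i=\Delta t\,\bar r_i/\bar m_i$ and $b_i=\Delta t\,\kappa_i/\bar m_i$. We have $b_i>0$ by Assumption 2.1 and $2a_i+b_i<2$ by (6). Thus (4) gives, for every row $i$,

$$\sum_j|\Theta_{ij}|=|1-a_i-b_i|+a_i=\max\{1-b_i,\;2a_i+b_i-1\}<1.$$

Hence all eigenvalues of $A_K$ have modulus at most $\|\Theta\|_\infty<1$. ∎

As in [1], the consequence for the controller comes from the standard theory of terminal ingredients [2], [3], [4, Sec. 2.5.5], which we quote in the following form. Suppose that $f_\delta$ is smooth, Condition 3.3 holds, and $\bar x$ is an interior point of $\mathbb X$. For a stabilizing gain $K$, let $P$ solve

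$$P-A_K^\top PA_K=2(Q+K^\top RK),$$

and let $\alpha$ be sufficiently small. Then $\bar x$ is asymptotically stable under the MPC law. Proposition 3.5 supplies the required gain for every step size in (6).

## IV. Case study

We first apply the construction to the grid of [1, Fig. 2]. Its edges are

$$\begin{aligned}
e_1&=(v_4,v_1),& e_2&=(v_1,v_2),& e_3&=(v_2,v_3),\\
e_4&=(v_3,v_4),& e_5&=(v_2,v_5),& e_6&=(v_5,v_3),\\
e_7&=(v_2,v_6),& e_8&=(v_6,v_7),& e_9&=(v_7,v_5),
\end{aligned}$$

and its TESs are $(h_1,c_1)=(v_1,v_4)$ and $(h_2,c_2)=(v_6,v_7)$. Choose $e_1,e_3,e_6,e_7,e_8$ as the chords of $G$. For the paths in Lemma 3.4, take $e_1$ forwards and $e_8$ backwards. This gives

$$B_{\mathrm h}F^\top=\begin{bmatrix}1&-1&-1&0&0\\0&0&0&1&-1\end{bmatrix},\qquad W^\top=\begin{bmatrix}1&0&0&0&0\\0&0&0&0&-1\end{bmatrix}.$$

The feedback (7) becomes

$$\tilde q_{e_1}=-\tilde m_{v_1}/\Delta t,\qquad \tilde q_{e_8}=\tilde m_{v_6}/\Delta t.$$

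Each TES corrects one adjacent flow from its own stored mass, and all other inputs keep their steady state values.

The second example shows that (6) cannot be relaxed in general for feedbacks that use only the stored masses. Take one TES whose layers are joined by a producer edge and a consumer edge in opposite directions. Give all four components the same steady state mass $m$, inflow $q$ and loss coefficient $\kappa_0$. The vector with entries $1$ on the vertices and $-1$ on the edges is an eigenvector of $\Theta$, with eigenvalue

$$1-\Delta t\,\frac{2q+\kappa_0}{m}=1-\frac{2\Delta t}{\Delta t^\ast}.$$

This is at most $-1$ for $\Delta t\ge\Delta t^\ast$. Every linear feedback of $\tilde m_{\mathrm h}$ alone leaves $A_K$ block triangular with $\Theta$ on the diagonal, so no such feedback is then stabilizing. We make no claim that (6) is necessary when temperatures are also fed back.

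## V. Conclusion

In the DHG model of [1], the temperatures do not act on the stored masses. Connectedness allows the flows to set these masses freely in the linearized system. With positive heat losses and non-negative steady state flows, the temperature block is a contraction in the maximum norm for every step size in (6). These facts prove the stabilizability result of [1], with an explicit step size bound and without a separate rank assumption.
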